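# A short analysis of "Go with the winners" on random layered search graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimitriou and Impagliazzo showed that their "Go with the winners" algorithm finds an optimal solution in most layered search graphs drawn from a certain class of distributions. We give a short proof of this theorem, with fewer particles. Suppose that there are at most $h$ levels, that every layer of the tree decomposition holds at least a $1/p$ fraction of its level, that each solution of value $i$ has $e(i)$ random neighbors in its parent layer, and that level $i-1$ is at most $e(i)$ times as large as level $i$. Then $B$ particles fail to reach the last level with probability at most $\sqrt{ph^3/B}$. The proof consists of a telescoping sum and a recurrence for the probability that two random walks meet.

## 1 Introduction

A local search that accepts only improvements soon gets stuck. A common remedy is to run many searches at once and to replace those that are stuck by copies of the others. The copying makes the searches dependent, and this is the main obstacle to analyzing such heuristics.

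Aldous and Vazirani [AV94] analyzed a scheme of this kind on trees and named it "Go with the winners". Dimitriou and Impagliazzo [DI96] adapted it to layered search graphs. Their main theorem says that, on random graphs with a suitable tree decomposition, $O(\hat d^{\,2}h^8p^2\ln h)$ particles reach the optimum with high probability. Here $h$ is the depth, $p$ measures the imbalance of the layers, and $\hat d\ge h$ is a degree bound. Their proof shows by induction that every layer holds nearly its share of the particles. This takes concentration estimates for both phases of each stage, a tail bound for the degrees, and a bound on the clusters of particles that occupy a single solution. We know of no later proof.

We prove the theorem for the same algorithm and the same distributions without any of these estimates. The progress of the algorithm is measured by one number, which starts at 1 and ends at 0 if the algorithm fails. Its change in a stage is controlled by the probability that two walks, run backwards from the optimal solutions, meet. In the random graph this probability satisfies a one-line recurrence. As a result, $ph^3/\delta^2$ particles suffice for failure probability $\delta$.

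The tools have been used before. Our particle weights are those of Knuth's estimator [Knuth75], as extended to acyclic graphs by Pitt [Pitt87], who also used the backward walk. Rote [Rote26] describes versions with many particles. The telescoping sum is standard in the theory of particle filters [DM04, CDG11]. Bounding its absolute value instead of its variance is the method of Golowich et al. [GCR+26, Theorem 3.2], and our Lemma 1 is a version of their bound for the present algorithm. Computing moments by following several backward walks is familiar from the study of random pedigrees [DMZ00, CL20]. Our contribution is to see that the assumptions of [DI96] keep the meeting probability small, and that nothing more is needed. Both lemmas are proved from scratch.

## 2 Go with the winners strategy

The nodes of a search graph are solutions, with integer values between 1 and $h$. The graph is *layered* if the values of adjacent solutions differ by exactly one. *Level* $i$ is the set $V_i$ of solutions of value $i$, and $n_i=|V_i|$. The search starts at a given level $i_0\ge1$, which holds at least a $1/h$ fraction of all solutions. Levels $i_0,\dots,h$ are nonempty.

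As in [DI96], better solutions are pictured lower down. For $x\in V_i$, the *down degree* $d_x$ is the number of its neighbors in $V_{i+1}$, and $N(x)$ is the list of its *up-neighbors*, those in $V_{i-1}$.

**The algorithm of [DI96]**

- *Start:* Draw uniformly random solutions until $B$ of the draws lie in $V_{i_0}$, and put a particle on each of these.
- *Stage $i$, for $i_0\le i<h$:* If every particle has down degree 0, stop and fail. Otherwise produce $B$ new particles independently. For each one, choose an old particle with probability proportional to its down degree (*redistribution*), and go to a uniformly random neighbor of it in $V_{i+1}$ (*randomization*).

A *step* is one draw at the start, or the handling of one particle in one stage.

## 3 Assumptions

Each level is partitioned into *layers*, and each layer at a level $i>i_0$ has a parent layer at level $i-1$. This tree, or forest, is fixed. Only the edges of the search graph are random. For a number $p=p(n)\ge1$ and integers $e(i)\ge1$, we assume the following.

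- **(A)** Every layer at level $i$ has at least $n_i/p$ solutions.
- **(B)** Every solution at a level $i>i_0$ picks its $e(i)$ up-neighbors uniformly at random from its parent layer, independently of all other solutions.
- **(C)** $n_{i-1}\le e(i)\,n_i$ for all $i>i_0$.

These are Conditions 1, 2 and 4 of [DI96], together with their random choice of edges. We need neither their requirement $e(i)\ge3$ nor their Condition 3, that a layer be larger than the union of its children. The picks in (B) may be made without repetition or with it. In the second case, neighbors are counted with multiplicity.

We name an edge by its lower endpoint $y$ and its position in the list $N(y)$, so that only its upper endpoint is random. For any $s$ distinct edges between $V_{i+1}$ and $V_i$,

$$\Pr[\text{all } s \text{ edges have the same upper endpoint}]\le (p/n_i)^{s-1}. \tag{1}$$

Indeed, the probability is 0 if two of the edges belong to one list and repetition is forbidden. Otherwise the upper endpoints are independent, and by (A) each equals any given solution with probability at most $p/n_i$.

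## 4 Probabilistic analysis

Our main result is the following.

**Theorem 1** *Assume (A), (B) and (C). For every $B\ge 1$, the algorithm with $B$ particles reaches level $h$ with probability at least*
$$1-\sqrt{ph^3/B},$$
*over the choice of the graph and the moves of the algorithm. Except with probability $\exp(-B/4)$, it takes at most $3hB$ steps.*

This contains Theorem 1 of [DI96]. There $\hat d=\max_i e(i)+h$ and $B$ has order $\hat d^{\,2}h^8p^2\ln h$, which makes our failure probability $O(h^{-7/2})$. Their proof ends with failure probability $1/4$, for which we need only $B=16ph^3$.

The proof uses the *upward walk*. It starts at a uniformly random solution in $V_h$ and repeatedly moves to a uniformly random up-neighbor. For a fixed graph, let $g_i(x)$ be the probability that it visits $x\in V_i$, and put

$$c_i=\sum_{x\in V_i}g_i(x)^2 .$$

Thus $c_i$ is the probability that two independent upward walks are at the same solution at level $i$. Informally, $n_ic_i$ is large when the routes to the optimum pass through a small part of level $i$, which a sample of $B$ particles may miss.

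### 4.1 Analysis

For functions on a level, write $\langle f,u\rangle=\sum_x f(x)u(x)$ and $\|u\|_1=\sum_x|u(x)|$. The main lemma concerns a fixed graph.

**Lemma 1** *In any layered graph in which each solution at each level $i>i_0$ has exactly $e(i)\ge1$ up-neighbors,*
$$\Pr[\text{the algorithm fails}]\le\sum_{i=i_0}^{h-1}\sqrt{n_ic_i/B}.$$

**Proof:** We define nonnegative functions $u_i$ and $w_i$ on $V_i$, starting from $u_{i_0}\equiv1$. Give each particle at level $i$ the weight $\|u_i\|_1/B$, let $w_i(x)$ be the total weight at $x$, and let

$$u_{i+1}(y)=\frac1{e(i+1)}\sum_{x\in N(y)}w_i(x). \tag{2}$$

If the algorithm stops in stage $i$, then $u_{i+1}\equiv0$, and we set all later functions to 0 as well.

The two phases of a stage together choose a uniformly random pair consisting of a particle and an edge going down from it. The number of such pairs that lead to $y$ is proportional to $u_{i+1}(y)$. Hence, given the history $H_i$ of the run before level $i$, the particles at level $i$ are $B$ independent samples from $u_i/\|u_i\|_1$, unless $u_i\equiv0$. This is also true for $i=i_0$. It follows that, for every function $f$ on $V_i$,

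$$\mathbb E[w_i\mid H_i]=u_i,\qquad \operatorname{Var}\big(\langle f,w_i\rangle\mid H_i\big)\le\frac{\|u_i\|_1\,\langle f^2,u_i\rangle}{B}. \tag{3}$$

Both statements hold trivially when $u_i\equiv 0$. Since (2) is an average, the first one gives $\mathbb E\,u_i\equiv1$ for all $i$, by induction.

By (2), $u_{i+1}(y)$ is the mean of $w_i$ after one upward move from $y$, so $\langle g_{i+1},u_{i+1}\rangle=\langle g_i,w_i\rangle$. Put $Z_i=\|u_i\|_1/n_i$ and $\Delta_i=\langle g_i,w_i-u_i\rangle$. As $\langle g_{i_0},u_{i_0}\rangle=1$ and $\langle g_h,u_h\rangle=Z_h$, we have the telescoping sum

$$Z_h-1=\sum_{i=i_0}^{h-1}\Delta_i. \tag{4}$$

Given $H_i$, the mean of $|\Delta_i|$ is at most the standard deviation of $\langle g_i,w_i\rangle$. So (3), the Cauchy–Schwarz inequality and $\mathbb E\,u_i\equiv1$ give

$$\mathbb E|\Delta_i|\le\mathbb E\sqrt{\frac{\|u_i\|_1\langle g_i^2,u_i\rangle}{B}}\le\sqrt{\frac{\mathbb E\|u_i\|_1\cdot\mathbb E\langle g_i^2,u_i\rangle}{B}}=\sqrt{\frac{n_ic_i}{B}}.$$

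If the algorithm fails, then $Z_h=0$. This has probability at most $\mathbb E|Z_h-1|\le\sum_i\mathbb E|\Delta_i|$. $\square$

The randomness of the graph enters only in the next lemma.

**Lemma 2** *Under (A), (B) and (C), $\ n_i\,\mathbb E\,c_i\le ph$ for $i_0\le i\le h$.*

**Proof:** Run two independent upward walks in the same random graph. They leave level $i+1$ by the same edge with probability $\mathbb E\,c_{i+1}/e(i+1)$. The names of the edges they take are independent of the upper endpoints of the edges between $V_{i+1}$ and $V_i$. So if they take different edges, then by (1) they meet at level $i$ with probability at most $p/n_i$. Therefore

$$\mathbb E\,c_i\le\frac{\mathbb E\,c_{i+1}}{e(i+1)}+\frac p{n_i}.$$

By (C), this gives $n_i\,\mathbb E\,c_i\le n_{i+1}\,\mathbb E\,c_{i+1}+p$. The lemma follows, since $n_hc_h=1\le p$ and $i\ge1$. $\square$

**Proof of Theorem 1:** Average Lemma 1 over the graph. By concavity of the square root and Lemma 2, the failure probability is at most

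$$\sum_{i=i_0}^{h-1}\sqrt{n_i\,\mathbb E\,c_i/B}\le h\sqrt{ph/B}.$$

The stages take at most $hB$ steps in all. Among $2hB$ initial draws, the number that lie in $V_{i_0}$ is binomial with mean at least $2B$. By the Chernoff bound, it is less than $B$ with probability at most $\exp(-B/4)$. $\square$

### 4.2 Smaller failure probabilities

The proof of the main theorem is now complete. Sometimes "high probability" is taken to mean failure probability $O(h^{-c})$ for every constant $c$. Using $q$ walks in place of two gives this as well.

**Theorem 2** *Assume (A), (B) and (C). For every even $q\ge2$, the algorithm fails with probability at most $\varepsilon^q$, where $\varepsilon=q\,2^{q+1}ph^2/\sqrt B$.*

With the number of particles used in [DI96], this is $O(h^{-3q})$ for each fixed $q$.

**Proof:** Start the upward walk uniformly in $V_j$, for any level $j$, and define $g_i$ and $\Delta_i$ accordingly. As in (4), $Z_j-1=\sum_{i_0\le i<j}\Delta_i$. Define $\gamma_i$ by $\gamma_i^{q-1}=\mathbb E\sum_xg_i(x)^q$, the probability that $q$ walks all meet at level $i$.

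Partition the $q$ walks according to the edge by which they leave level $i+1$. Given $g_{i+1}$, they choose these edges independently from one distribution $\rho$. By Jensen's inequality, $k\le q$ given walks choose the same edge with probability

$$\sum_a\rho(a)\,\rho(a)^{k-1}\le\Big(\sum_a\rho(a)^q\Big)^{(k-1)/(q-1)}.$$

Also $\mathbb E\sum_a\rho(a)^q=(\gamma_{i+1}/e(i+1))^{q-1}$. Multiplying over the blocks and using Jensen's inequality again, we see that a given partition with $s$ blocks occurs with probability at most $(\gamma_{i+1}/e(i+1))^{q-s}$. There are at most $2^{q(s-1)}$ such partitions, so (1) gives

$$\gamma_i^{q-1}\le\sum_{s=1}^q\Big(\frac{\gamma_{i+1}}{e(i+1)}\Big)^{q-s}\Big(\frac{2^qp}{n_i}\Big)^{s-1}\le\Big(\frac{\gamma_{i+1}}{e(i+1)}+\frac{2^qp}{n_i}\Big)^{q-1}.$$

This is the recurrence of Lemma 2 with $2^qp$ in place of $p$, and $n_j\gamma_j=1$. Hence $n_i\gamma_i\le2^qph$. Write $\|X\|_q=(\mathbb E X^q)^{1/q}$ for a random variable $X$. For $x$ in a layer $C$, symmetry within $C$ gives $\mathbb E\,g_i(x)^q\le\gamma_i^{q-1}/|C|$. So by (A),

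$$\|n_ig_i(x)\|_q\le2^qph\qquad\text{for every }x\in V_i. \tag{5}$$

Next, independent and identically distributed variables $Y_1,\dots,Y_B$ satisfy

$$\mathbb E\Big(\frac1B\sum_b(Y_b-\mathbb EY_b)\Big)^q\le\Big(\frac q{\sqrt B}\Big)^q\,\mathbb EY_1^q. \tag{6}$$

To see this, expand the $q$-th power of the sum. A term has mean 0 if some index occurs in it exactly once. At most $B^{q/2}(q/2)^q$ terms remain, and by Hölder's inequality each has mean at most $2^q\,\mathbb EY_1^q$.

Let $x_1,\dots,x_B$ be the particles at level $i$, and let $Y_b=Z_i\,n_ig_i(x_b)$, or $0$ if the algorithm has stopped. Given the graph and $H_i$, the centered average in (6) is $\Delta_i$. The pair $(Z_i,x_1)$ depends only on the edges above level $i$ and the coins of the algorithm, while $g_i$ depends only on the edges below level $i$. They are therefore independent, and (5) and (6) give

$$\|\Delta_i\|_q\le\frac q{\sqrt B}\,2^qph\,\|Z_i\|_q=\frac{\varepsilon}{2h}\|Z_i\|_q .$$

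We may assume $\varepsilon\le1$. If $\|Z_i\|_q\le2$ for all $i<j$, then summing gives $\|Z_j-1\|_q\le\varepsilon$, and so $\|Z_j\|_q\le2$. Induction from $Z_{i_0}=1$ yields $\Pr[Z_h=0]\le\mathbb E(Z_h-1)^q\le\varepsilon^q$. $\square$

## 5 Combinatorial properties

Lemma 1 is a sufficient condition on a single graph. If the up-degrees are positive and constant on each level, and $n_ic_i\le K$ for all $i$, then $Kh^2/\delta^2$ particles fail with probability at most $\delta$.

The lemma also applies to the variant in Section 5 of [DI96], whose randomization phase is a random walk of $2t+1$ steps between $V_i$ and $V_{i+1}$. Let $P_i$ be the transition matrix of that walk. Expansion is used there to show that the walk mixes. We take mixing as the hypothesis.

**Corollary 1** *Take a graph as in Lemma 1, with down degrees at most $d$. Suppose that, for $i_0\le i<h$, we have $n_i\le rn_{i+1}$ and $P_i^{2t}(y,y')\le2p/n_{i+1}$ for all $y,y'\in V_{i+1}$. Then the variant fails with probability at most $h\sqrt{2pdr/B}$.*

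**Proof:** A new particle lands on $y$ with probability proportional to

$$\sum_{x:\,d_x>0}w_i(x)\,d_x\,P_i^{2t+1}(x,y)=e(i+1)\sum_xP_i^{2t+1}(y,x)\,w_i(x),$$

where the equality is reversibility. Use the last sum in place of (2) to define $u_{i+1}(y)$, and let the upward walk move from $y$ to $x$ with probability $P_i^{2t+1}(y,x)$. The proof of Lemma 1 is unchanged. Each $x\in V_i$ has at most $d$ neighbors in $V_{i+1}$, so $c_i\le\max_xg_i(x)\le2pd/n_{i+1}$. Hence $n_ic_i\le2pdr$. $\square$

## 6 Conclusions and Future Research

On the random graphs of [DI96], the success of "Go with the winners" follows from the fact that two upward walks rarely meet. There is no need to follow the population of each layer or the sizes of the clusters.

We have not determined the best dependence on $h$ in Theorem 1. It would also be useful to allow up-degrees that vary within a level, and to estimate the meeting probabilities $c_i$ in the search graphs of natural optimization problems.
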